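# On the optimal constants in the semidefinite approximation of a spherically lifted spin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Khoo and Ying showed that, for a fixed interaction on $k$ sites, the normalized free energy of the $n$-vector model is $Q_n=nq^\star+O(1)$ as $n\to\infty$. Here $q^\star$ is the value of a log-determinant regularized Goemans–Williamson semidefinite program (SDP). They asked for a non-asymptotic bound and for a finite-temperature approximation ratio. We give both with optimal constants.

For every $n$, $k$, temperature and interaction of nonnegative trace, $Q_n/k$ is at most the free energy per site of the infinite Curie–Weiss model with the same SDP value per site. For positive semidefinite interactions we obtain $a_nq^\star\le Q_n\le(n+2)q^\star$, where $a_n>n-\frac12$ is the squared mean of the chi distribution. For each fixed $n$, examples with growing $k$ show that the Curie–Weiss bound and the lower bound describe exactly the closure of the attainable pairs $(q^\star/k,Q_n/k)$ in this class.

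For the same class, hyperplane rounding of the regularized SDP gives a distribution whose variational free energy is at least $4(\pi-1)/(3\pi^2)=0.2893\ldots$ times the normalized Ising free energy. This constant is optimal, so the zero-temperature ratio $2/\pi$ does not persist at finite temperature.

## 1. Introduction

Consider $k$ spins $x_1,\dots,x_k\in\mathbb S^{n-1}$, collected as the columns of a matrix $X$. Let $\sigma$ be the uniform probability measure on the sphere. For a symmetric matrix $A\in\mathbb R^{k\times k}$ and $\beta>0$, the $n$-vector model is the probability measure

$$p(dX)=\exp\big(\beta n\operatorname{tr}(AX^\top X)-Q_n(\beta)\big)\,\sigma^{\otimes k}(dX).\tag{1.1}$$

The constant $Q_n(\beta)$ is the normalized free energy, and $n=1$ is the Ising model.

Stanley [17] identified the limit $n\to\infty$ of lattice models with the spherical model. Kac and Thompson [13] gave a rigorous treatment, and Knops [14] considered interactions without translation invariance. For general $A$, Tang, Khoo and Ying [18] describe the limit by the program

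$$q^\star_\beta=\max_{S\in\mathcal G}\ \beta\operatorname{tr}(AS)+\tfrac12\operatorname{logdet}S,\qquad \mathcal G=\{S\succeq0:\ S_{ii}=1\text{ for all }i\},\tag{1.2}$$

which has a unique maximizer $S^\star_\beta\succ0$. They prove $Q_n(\beta)=nq^\star_\beta+O(1)$, with an unspecified dependence of the error on $A$ and $\beta$. They ask for a non-asymptotic bound. They also propose hyperplane rounding of lifted samples as approximate Ising samples, and ask whether a guarantee like that of Goemans and Williamson holds at finite temperature.

At zero temperature the answers are known. For graph Laplacians, rounding recovers the fraction $\alpha_{\rm GW}=0.878\ldots$ of the SDP value [8], and this is optimal [7]. For $A\succeq0$ the optimal fraction is $2/\pi$ [9, 16]. The corresponding constant for spins in $\mathbb S^{n-1}$ was found in [4, 5].

At finite temperature one must also control entropy. Wainwright and Jordan [20] bound the entropy of binary spins by a log-determinant, but their bound loses a multiple of $k$ even for independent unbiased spins. The closest work on rounding is that of Li and Risteski [15]. They approximate the unnormalized quantity $Q_1+k\ln2$ within a factor $2$ for max-cut, $50$ for ferromagnets and $O(\log k)$ in general, using the upper bound $k\ln 2$ on the entropy.

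This paper determines how well (1.2) approximates $Q_n$ itself. At finite temperature the program is no longer a relaxation, since $Q_n$ can exceed $nq^\star_\beta$. The largest ratio $Q_n/q^\star_\beta$ and the worst rounding ratio are both approached near a mean-field critical point, so they are invisible at zero temperature.

### 1.1. Main contributions

We write $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information, and we often omit $\beta$. A law $\mu$ on $(\mathbb S^{n-1})^k$ has correlation matrix $\xi_\mu=\mathbb E_\mu X^\top X$ and variational free energy

$$\mathcal F(\mu)=\beta n\operatorname{tr}(A\xi_\mu)-D(\mu\|\sigma^{\otimes k})=Q_n-D(\mu\|p).\tag{1.3}$$

For a standard Gaussian vector $g\in\mathbb R^n$, put

$$a_n=(\mathbb E\|g\|)^2=\frac{2\Gamma(\frac{n+1}2)^2}{\Gamma(\frac n2)^2},\qquad v_n=n-a_n\in(0,\tfrac12),\qquad c_n=\frac{n-v_n^2}{n+2}.$$

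**Free energy at finite $n$.** Let $\ell(u)=\ln\int e^{\sqrt u\langle e,x\rangle}\sigma(dx)$, where $e$ is a unit vector. For $\lambda\ge1$ define

$$F_n(\lambda)=\max_{u\ge0}\Big\{\ell(u)-\frac u{2n\lambda}\Big\},\qquad F_\infty(\lambda)=\frac{\lambda-1-\ln\lambda}2,\qquad f_n=F_n\circ F_\infty^{-1}.\tag{1.4}$$

For the Curie–Weiss interaction $\beta A=\frac\lambda{2k}\mathbf 1\mathbf 1^\top$ with $\lambda>1$, the numbers $F_n(\lambda)$ and $F_\infty(\lambda)$ are the limits of $Q_n/k$ and $q^\star/k$ as $k\to\infty$ (Proposition 5.1). The first theorem says that this model is extremal.

**Theorem 1.** *Let $n,k\ge1$ and $\beta>0$.*

*(i) If $\operatorname{tr}A\ge0$, then*
$$Q_n\le kf_n(q^\star/k)\le nq^\star+k\ln(1+2q^\star/k)\le(n+2)q^\star.$$

*(ii) If $A\succeq0$, then $Q_n\ge a_nq^\star$.*

Adding $tI$ to $A$ adds $\beta kt$ to $q^\star$ and leaves $Q_n-nq^\star$ unchanged. So for every symmetric $A$ and every $n\ge1$, the error term of [18] satisfies

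$$-v_n\big(q^\star-\beta k\lambda_{\min}(A)\big)\le Q_n-nq^\star\le2\big(q^\star-\beta\operatorname{tr}A\big).$$

**Range of the free energy.** The second theorem shows that no better continuous bounds on $Q_n/k$ in terms of $n$ and $q^\star/k$ exist. For a class of interactions, call the closure of the set of pairs $(q^\star/k,Q_n/k)$, over all $k$, $\beta$ and $A$ in the class, its *range*.

**Theorem 2.**

*(i) For each $n\ge1$, the range of the positive semidefinite interactions is*
$$\{(q,y):\ q\ge0,\ a_nq\le y\le f_n(q)\}.$$
*In particular, the constants $a_n$ and $n+2$ in Theorem 1 are optimal.*

*(ii) For each $n\ge1$, the range of the interactions with zero diagonal is*
$$\{(q,y):\ q\ge0,\ 0\le y\le f_n(q)\}.$$

*(iii) For every $\varepsilon>0$ there are $k$, $\beta$ and $A\succeq0$ such that $Q_n-nq^\star\ge(2-\varepsilon)q^\star>0$ for all large $n$.*

Part (ii) shows that nonnegative trace is not enough for Theorem 1(ii). Part (iii) shows that the constant $2$ is also optimal in the regime $n\gg k$ of [18].

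**Approximation ratio at finite temperature.** Let $[g_1,\dots,g_k]$ have $n$ independent rows with law $\mathcal N(0,S^\star)$, and let $\mu_n$ be the law of the spins $x_i=g_i/\|g_i\|$. For $n=1$ this is hyperplane rounding of vectors with Gram matrix $S^\star$, which is the proposal of [18] applied to their limiting distribution.

**Theorem 3.** *Let $n,k\ge1$, $\beta>0$ and $A\succeq0$.*

*(i) One has $\mathcal F(\mu_n)\ge a_nq^\star$. If $n=1$ and $A$ is the Laplacian of a nonnegatively weighted graph, then $\mathcal F(\mu_1)\ge\alpha_{\rm GW}q^\star$.*

*(ii) One has $\mathcal F(\mu_n)\ge c_nQ_n$. For the Ising model, $c_1=4(\pi-1)/(3\pi^2)$.*

*(iii) For each $n$, none of these constants can be increased uniformly over $k$, $A$ and $\beta$.*

Thus the classical constants survive at every temperature when rounding is compared with the SDP value. When it is compared with the true free energy, the optimal Ising ratio for $A\succeq 0$ drops from $2/\pi$ to $c_1$.

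### 1.2. Outline

Section 2 proves the scalar inequalities that we need. Section 3 proves Theorem 1(i). Section 4 proves Theorem 3(i)–(ii), and with it Theorem 1(ii). Section 5 gives the examples behind Theorem 2 and Theorem 3(iii). Section 6 lists what remains open.

## 2. Background on a single spin

We first check that $v_n<\frac12$. The identity $a_{n+2}=(1+1/n)^2a_n$ shows that $a_n/(n-\frac12)$ strictly decreases under $n\mapsto n+2$. Its limit is $1$, so $a_n>n-\frac12$. We will also use

$$v_1^2=(1-2/\pi)^2<0.133,\qquad v_2^2=(2-\pi/2)^2<0.185,\qquad c_n>0.28.\tag{2.1}$$

Throughout this section, $\lambda\ge1$, $s=\lambda-1$ and $r=1-1/\lambda=s/(1+s)$. Note that $2F_\infty'(\lambda)=r$.

**A spin in an external field.** The bounds in the next statement are Turán-type inequalities for Bessel functions, of a kind going back to [19]. We include a proof.

**Proposition 2.1.** *One has $F_n(1)=0$ and $F_n'=\theta_nF_\infty'$, where $\theta_n$ is continuous and nonincreasing, $\theta_n(1)=n+2$, and*
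$$n<\theta_n(\lambda)\le n+2/\lambda.$$
*Consequently $f_n$ is concave, $f_n(0)=0$ and $f_n'(F_\infty(\lambda))=\theta_n(\lambda)$.*

*Proof.* The function $\varphi=e^\ell$ has the expansions

$$\varphi(u)=\sum_{i\ge0}\frac{(u/4)^i}{i!\,(n/2)_i}=\prod_{l\ge1}\Big(1+\frac u{j_l^2}\Big),$$

where $(n/2)_i$ is the rising factorial and the $j_l$ are the positive zeros of $J_{n/2-1}$ [21, §15.41]. The series gives

$$4u\varphi''+2n\varphi'=\varphi.\tag{2.2}$$

Put $P_i(u)=\sum_l(j_l^2+u)^{-i}$, so that $\ell'=P_1$ and $\ell''=-P_2$. The function $\ell'$ decreases strictly from $1/(2n)$ to $0$. Hence the maximizer in (1.4) solves $2n\ell'(u)=1/\lambda$, and it increases smoothly from $u=0$ at $\lambda=1$. At this point $2F_n'=4nu\ell'^2$, while (2.2) gives $r=4u\varphi''/\varphi$. Therefore

$$\theta_n=\frac{n\varphi'^2}{\varphi\varphi''}=\frac n{1-P_2/P_1^2}>n.$$

The series gives the value $n+2$ at $u=0$. Monotonicity follows from Cauchy–Schwarz, since $(P_2/P_1^2)'=2(P_2^2-P_1P_3)/P_1^3\le0$.

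By the series, $2n\varphi'$ is the function $\varphi$ for dimension $n+2$. It is therefore log-concave, so $\varphi'\varphi'''\le\varphi''^2$. Differentiating (2.2) and multiplying by $\varphi'$ gives

$$\varphi'^2=4u\varphi'\varphi'''+2(n+2)\varphi'\varphi''\le\varphi''(\varphi+4\varphi').$$

Thus $\theta_n\le n(1+4\ell')=n+2/\lambda$. ∎

**The direction of a Gaussian vector.** Let $z_0,z_1$ be independent standard Gaussian vectors in $\mathbb R^n$, and put $g=\sqrt r\,z_0+\sqrt{1-r}\,z_1$. Define

$$\psi_n(\lambda)=I\big(g/\|g\|\,;z_0\big),\qquad G_n(\lambda)=\frac{a_n}2(\lambda-1)-\psi_n(\lambda).$$

**Proposition 2.2.** *The function $\psi_n$ is continuous, and for all $\lambda\ge1$,*
$$\psi_n(\lambda)\le\frac{a_n}2\ln\lambda,\qquad G_n(\lambda)\ge c_nF_n(\lambda).$$
*Moreover, $G_n(\lambda)/F_n(\lambda)\to c_n$ as $\lambda\downarrow1$.*

The proof measures the information lost by discarding the length $\rho=\|g\|$. Let $Y_s=\sqrt s\rho+\zeta$ with an independent $\zeta\sim\mathcal N(0,1)$. Put $V_s=\operatorname{Var}(\rho\mid Y_s)$ and $M(s)=\mathbb EV_s$, so that $M(0)=v_n$.

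**Proposition 2.3.** *For all $s\ge0$,*
$$v_n-M(s)\le\min\{v_nr,\ v_n^2r+2c_nr^2\}.$$
*Moreover, $(v_n-M(s))/r\to v_n^2$ as $s\downarrow0$.*

*Proof of Proposition 2.2.* Let $x=g/\rho$. We can write $z_0=\sqrt r\rho x+\sqrt{1-r}\,z'$, where $\rho$, $x$ and $z'$ are independent and $z'$ is standard Gaussian. Given $x$, the component of $z_0$ orthogonal to $x$ is independent of $(\rho,\langle z_0,x\rangle)$. Also $\langle z_0,x\rangle/\sqrt{1-r}=\sqrt s\rho+\langle z',x\rangle$. The chain rule therefore gives

$$\frac n2\ln\lambda=I(g;z_0)=\psi_n(\lambda)+I(\rho;Y_s).$$

The identity $I(\rho;Y_s)=\frac12\int_0^sM$ of [10] now shows that $\psi_n$ is continuous, that $G_n(1)=0$, and that

$$2G_n'(\lambda)=nr-\big(v_n-M(s)\big).$$

The first bound of Proposition 2.3 gives $G_n\ge a_nF_\infty$, which is the claimed bound on $\psi_n$. The second bound and Proposition 2.1 give

$$2G_n'\ge r(n-v_n^2-2c_nr)=c_nr(n+2/\lambda)\ge2c_nF_n'.$$

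Finally, $G_n'/F_n'\to(n-v_n^2)/(n+2)$ as $\lambda\downarrow1$, and l'Hôpital's rule gives the limit. ∎

*Proof of Proposition 2.3.* Write $v=v_n$ and $K(s)=\mathbb EV_s^2$. Let $T_s$ be the third central moment of $\rho$ given $Y_s$. The conditional density of $\rho$ is proportional to

$$t^{n-1}\exp\big(-(1+s)t^2/2+\sqrt s\,Y_st\big),\qquad t>0,$$

so it is $(1+s)$-strongly log-concave. We use three published facts.

- Strong log-concavity gives $V_s\le1/(1+s)$ [3].
- A centered log-concave variable $U$ satisfies $|\mathbb EU^3|\le2(\mathbb EU^2)^{3/2}$ [6]. Hence $T_s^2\le4V_s^3$.
- For $s>0$, one has $M'=-\mathbb EV_s^2$ and $M''=\mathbb E[2V_s^3-T_s^2]$ [11].

As $s\downarrow0$, $V_s\to v$ almost surely and boundedly. Hence $K(s)\to v^2$ and $v-M(s)=\int_0^sK$, which proves the limit. Next, $K\le M/(1+s)$ shows that $(1+s)M(s)$ is nondecreasing. This gives $v-M(s)\le vr$.

It remains to show that $\int_0^sK\le v^2r+2c_nr^2$. We have $K'\le2\mathbb EV_s^3\le2K/(1+s)$, so $K(s)\le v^2(1+s)^2$. For $s\le\frac12$ this yields

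$$\int_0^sK\le v^2r+v^2r^2(1+s)\Big(2+\frac{4s}3+\frac{s^2}3\Big)\le v^2r+\frac{33}8v^2r^2.$$

The inequality $\frac{33}8v^2\le2c_n$ is equivalent to $v^2\le16n/(33n+82)$. It follows from (2.1) for $n=1,2$, and from $v^2<\frac14$ for $n\ge3$.

For $s\ge\frac12$ we compare derivatives, so it suffices to prove $(1+s)^2K(s)\le v^2+4c_nr$. The best linear estimator of $\rho$ gives $M(s)\le v/(1+vs)$. Hence

$$(1+s)^2K(s)\le(1+s)M(s)\le\frac v{1-(1-v)r}.$$

The right side is convex in $r\in[\frac13,1]$, so we only need to check the endpoints. At $r=1$ it equals $1<4c_n$. At $r=\frac13$, the tangent line at $v=\frac12$ gives

$$\frac{3v}{2+v}\le0.12+0.96v\le v^2+0.3504<v^2+\tfrac43c_n.\qquad∎$$

## 3. Free energy at finite $n$

The upper bound rests on an entropy inequality, one for each tangent line of $f_n$.

**Proposition 3.1.** *Suppose that $\theta>n$ and $d\in\mathbb R$ satisfy $F_n\le\theta F_\infty+d$ on $[1,\infty)$. Put $\tau=n/\theta$. Then every law $\mu$ on $(\mathbb S^{n-1})^k$ satisfies*
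$$D(\mu\|\sigma^{\otimes k})\ge-\frac\theta2\operatorname{logdet}\big(\tau\xi_\mu+(1-\tau)I\big)-kd.$$

By Proposition 2.1 one may take $\theta=n+2$ and $d=0$. With this choice, equality holds at the uniform law.

*Proof of Theorem 1(i).* Testing $S=I$ in (1.2) shows that $q:=q^\star/k\ge0$. Take $\theta=f_n'(q)$ and $d=f_n(q)-\theta q$. These are admissible because $f_n$ is concave. The matrix $S=\tau\xi_p+(1-\tau)I$ belongs to $\mathcal G$, and $n\xi_p=\theta S-(\theta-n)I$. By (1.3) and Proposition 3.1,

$$Q_n=\mathcal F(p)\le\theta\Big(\beta\operatorname{tr}(AS)+\tfrac12\operatorname{logdet}S\Big)-(\theta-n)\beta\operatorname{tr}A+kd.\tag{3.1}$$

The right side is at most $\theta q^\star+kd=kf_n(q)$.

If $t=F_\infty(\lambda)$, then $\lambda\ge1+2t$. Proposition 2.1 therefore gives $f_n'(t)\le n+2/(1+2t)$. Integrating, we get $f_n(q)\le nq+\ln(1+2q)\le(n+2)q$. ∎

*Proof of Proposition 3.1.* First let $\nu$ be the law of one spin, with mean $m$. The Gibbs variational inequality says that $D(\nu\|\sigma)\ge\langle h,m\rangle-\ell(\|h\|^2)$ for every $h\in\mathbb R^n$. Taking $h=n\lambda m$ with $\lambda\ge1$ and using (1.4), we get

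$$D(\nu\|\sigma)\ge\frac{n\lambda}2\|m\|^2-F_n(\lambda)\ge\frac\theta2\Big(1+\ln\lambda-\lambda\big(1-\tau\|m\|^2\big)\Big)-d.$$

The choice $\lambda=1/(1-\tau\|m\|^2)$ gives

$$D(\nu\|\sigma)\ge-\frac\theta2\ln\big(1-\tau\|m\|^2\big)-d.$$

Now let $X\sim\mu$ and $m_j=\mathbb E[x_j\mid x_1,\dots,x_{j-1}]$. Apply the last inequality to each conditional law. The chain rule and Jensen's inequality give

$$D(\mu\|\sigma^{\otimes k})\ge-\frac\theta2\sum_j\ln\big(1-\tau\mathbb E\|m_j\|^2\big)-kd.\tag{3.2}$$

Write $S=\tau\xi_\mu+(1-\tau)I=R^\top R$ with $R$ upper triangular. Then $R_{jj}^2$ is the minimum of $b^\top Sb$ over vectors with $b_j=1$ and $b_i=0$ for $i>j$. Conditional expectation minimizes the mean square error, so for each such $b$,

$$b^\top Sb=\tau\,\mathbb E\Big\|x_j+\sum_{i<j}b_ix_i\Big\|^2+(1-\tau)\|b\|^2\ge\tau\,\mathbb E\|x_j-m_j\|^2+1-\tau=1-\tau\mathbb E\|m_j\|^2.$$

Since $\det S=\prod_jR_{jj}^2$, the claim follows from (3.2). ∎

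## 4. Rounding the regularized SDP

In this section $A\succeq0$. Combining Theorem 1(i) with Theorem 3(i) would give only the ratio $a_n/(n+2)$. To reach $c_n$, we compare $\mathcal F(\mu_n)$ and $Q_n$ site by site.

Stationarity in (1.2) gives a diagonal matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ with

$$(S^\star)^{-1}=\Lambda-2\beta A,\qquad\text{and hence}\qquad 2\beta\operatorname{tr}(AS^\star)=\sum_j(\lambda_j-1).\tag{4.1}$$

Write $S^\star=R^\top R$ with $R$ upper triangular, and put $\kappa_j=R_{jj}^{-2}$. Under $\mathcal N(0,S^\star)$, the variance of coordinate $j$ given the earlier coordinates is $1/\kappa_j$. Its variance given all other coordinates is $1/(\lambda_j-2\beta A_{jj})$. Therefore

$$1\le\kappa_j\le\lambda_j,\qquad\operatorname{logdet}S^\star=-\sum_j\ln\kappa_j.\tag{4.2}$$

**Proposition 4.1.** *One has $n\xi_{\mu_n}\succeq a_nS^\star$ and $D(\mu_n\|\sigma^{\otimes k})\le\sum_j\psi_n(\kappa_j)$.*

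**Proposition 4.2.** *One has $Q_n\le\sum_j\big[F_n(\lambda_j)+\frac n2\ln(\lambda_j/\kappa_j)\big]$.*

We deduce the theorems first and then prove these two statements.

*Proof of Theorem 3(i)–(ii) and Theorem 1(ii).* Propositions 4.1 and 2.2, together with (4.2), give

$$\beta n\operatorname{tr}(A\xi_{\mu_n})\ge a_n\beta\operatorname{tr}(AS^\star),\qquad -D(\mu_n\|\sigma^{\otimes k})\ge\frac{a_n}2\operatorname{logdet}S^\star.$$

Adding them yields $Q_n\ge\mathcal F(\mu_n)\ge a_nq^\star$.

For a Laplacian and $n=1$, the first inequality holds with $\alpha_{\rm GW}$ in place of $a_1$ by [8]. So does the second, because $\alpha_{\rm GW}>2/\pi=a_1$ and $\operatorname{logdet}S^\star\le0$. This proves part (i).

For part (ii), Proposition 4.1 and (4.1) give $\mathcal F(\mu_n)\ge\sum_j[\frac{a_n}2(\lambda_j-1)-\psi_n(\kappa_j)]$. By Proposition 4.2, it suffices to show that for $\lambda\ge\kappa\ge1$,

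$$H(\lambda):=\frac{a_n}2(\lambda-1)-\psi_n(\kappa)-c_n\Big[F_n(\lambda)+\frac n2\ln\frac\lambda\kappa\Big]\ge0.$$

Proposition 2.2 gives $H(\kappa)\ge0$. With $r=1-1/\lambda$, Proposition 2.1 gives

$$2F_n'(\lambda)+\frac n\lambda\le n+2r(1-r)\le n+\frac12.$$

Moreover,

$$c_n\Big(n+\frac12\Big)\le\frac{n(n+\frac12)}{n+2}\le n-\frac12<a_n.$$

Hence $H'\ge0$, and the claim follows. ∎

*Proof of Proposition 4.1.* The first statement is the zero-temperature estimate of [5, 16]. Write $x_i=\frac{\sqrt{a_n}}ng_i+e_i$. Rotation invariance gives $\mathbb E[e_ig_i^\top]=0$. The vector $g_j-S^\star_{ij}g_i$ is centered and independent of $g_i$, so $\mathbb E\langle e_i,g_j\rangle=0$ for all $j$. Thus $\xi_{\mu_n}-\frac{a_n}nS^\star$ is the Gram matrix $(\mathbb E\langle e_i,e_j\rangle)_{ij}\succeq0$.

For the second statement, realize $g_j=\sum_{i\le j}R_{ij}z_i$ with independent standard Gaussian vectors $z_i$. Each $x_j$ has law $\sigma$. The chain rule and data processing give

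$$D(\mu_n\|\sigma^{\otimes k})=\sum_jI(x_j;x_1,\dots,x_{j-1})\le\sum_jI(x_j;z_1,\dots,z_{j-1}).$$

The spin $x_j$ depends on $z_1,\dots,z_{j-1}$ only through $\sum_{i<j}R_{ij}z_i$, whose covariance is $(1-1/\kappa_j)I_n$. So the $j$th term equals $\psi_n(\kappa_j)$. ∎

The next proof combines the Hubbard–Stratonovich transformation, used for $n$-vector models in [2] for example, with a quadratic majorant of the kind used in [12].

*Proof of Proposition 4.2.* Let $[h_1,\dots,h_k]$ have $n$ independent rows with law $\mathcal N(0,2\beta nA)$. Then $\exp(\beta n\operatorname{tr}(AX^\top X))=\mathbb E\exp\sum_j\langle h_j,x_j\rangle$. Integrating out the spins and using (1.4), we get

$$e^{Q_n}=\mathbb E\exp\sum_j\ell(\|h_j\|^2)\le e^{\sum_jF_n(\lambda_j)}\ \mathbb E\exp\sum_j\frac{\|h_j\|^2}{2n\lambda_j}.$$

By (4.1) and (4.2), the last expectation is finite and equals

$$\det\big(I-2\beta\Lambda^{-1/2}A\Lambda^{-1/2}\big)^{-n/2}=(\det\Lambda\,\det S^\star)^{n/2}=\prod_j(\lambda_j/\kappa_j)^{n/2}.\qquad∎$$

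## 5. Extremal examples

Two families of examples are needed. The first is the Curie–Weiss model.

**Proposition 5.1.** *Fix $n\ge 1$ and $\lambda>1$. Let $r=1-1/\lambda$ and $\beta A=\frac\lambda{2k}\mathbf 1\mathbf 1^\top$. Then $S^\star=(1-t_k)I+t_k\mathbf 1\mathbf 1^\top$, and as $k\to\infty$,*
$$t_k\to r,\qquad\frac{q^\star}k\to F_\infty(\lambda),\qquad\frac{Q_n}k\to F_n(\lambda),\qquad\limsup\frac{\mathcal F(\mu_n)}k\le G_n(\lambda)+\frac{n\lambda}2r^3.$$

The second family consists of known integrality gaps. Let $E_n(A)$ be the maximum of $\operatorname{tr}(AX^\top X)$ over $(\mathbb S^{n-1})^k$, and let $E_\infty(A)=\max_{S\in\mathcal G}\operatorname{tr}(AS)$. Clearly $Q_n\le\beta nE_n$. Mixing an optimal $S$ with a small multiple of $I$ shows that $q^\star_\beta/\beta\to E_\infty$. So if $E_\infty>0$, then $q_\beta^\star\to\infty$ and

$$\limsup_{\beta\to\infty}\ Q_n(\beta)/q^\star_\beta\le nE_n(A)/E_\infty(A).\tag{5.1}$$

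**Proposition 5.2** ([1, 4, 9]). *Fix $n\ge1$ and $\varepsilon>0$. There is a nonzero $A\succeq0$ with $nE_n\le(a_n+\varepsilon)E_\infty$. There is also a nonzero $A$ with zero diagonal and $nE_n\le\varepsilon E_\infty$. In both cases $E_\infty>0$.*

*Proof of Theorem 2.* Theorem 1 places the ranges inside the stated sets. For (ii) we also use $Q_n\ge\mathcal F(\sigma^{\otimes k})=0$.

For the converse, absorb $\beta$ into $A$. Under block-diagonal sums the quantities $k$ and $Q_n$ are additive, and so is $q^\star$, by Fischer's determinant inequality. Hence each range is convex. It contains the origin, which comes from $A=0$.

By Proposition 5.1, the positive semidefinite range contains the graph of $f_n$. Deleting the diagonal of the Curie–Weiss matrix changes $q^\star$ by $\lambda/2$ and $Q_n$ by $n\lambda/2$. So the zero-diagonal range contains this graph too.

By (5.1) and Proposition 5.2, the positive semidefinite range contains points $(q_j,y_j)$ with $q_j\to\infty$ and $y_j/q_j\to a_n$. Convex combinations with the origin then give the whole ray $y=a_nq$. In the same way, the zero-diagonal range contains the ray $y=0$. Convexity fills in the regions. Since $f_n'(0)=n+2$, the optimality of both constants follows.

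For (iii) we compute the usual next-order term in the Laplace method of [18]. By [18, Theorem 4], for $n>k$ the off-diagonal entries of $X^\top X$ under $\sigma^{\otimes k}$ have density proportional to $(\det S)^{(n-k-1)/2}$. The Laplace method gives

$$\lim_{n\to\infty}e^{Q_n-nq^\star}=(\det S^\star)^{-(k+1)/2}(\det\mathcal H_{\rm off})^{-1/2}.$$

Here $\mathcal H$ is the map $\Delta\mapsto(S^\star)^{-1}\Delta(S^\star)^{-1}$ on symmetric matrices, and $\mathcal H_{\rm off}$ is its compression to those with zero diagonal.

We have $\det\mathcal H=(\det S^\star)^{-(k+1)}$. The compression of $\mathcal H^{-1}$ to diagonal matrices is the entrywise square $S^\star\circ S^\star$. Jacobi's identity for complementary minors gives $\det\mathcal H_{\rm off}=\det\mathcal H\cdot\det(S^\star\circ S^\star)$. Hence

$$\lim_{n\to\infty}(Q_n-nq^\star)=-\tfrac12\operatorname{logdet}(S^\star\circ S^\star).$$

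For the Curie–Weiss model, the ratio of this limit to $q^\star$ tends to $-\frac12\ln(1-r^2)/F_\infty(\lambda)$ as $k\to\infty$. This in turn tends to $2$ as $\lambda\downarrow1$. ∎

*Proof of Theorem 3(iii).* Since $\mathcal F(\mu_n)\le Q_n$, Theorem 2(i) shows that $a_n$ is optimal. Feige and Schechtman [7] construct Laplacians with $E_1/E_\infty$ arbitrarily close to $\alpha_{\rm GW}$. By (5.1), $\alpha_{\rm GW}$ is optimal too.

For the Curie–Weiss model, Proposition 5.1 gives

$$\limsup_{k\to\infty}\frac{\mathcal F(\mu_n)}{Q_n}\le\frac{G_n(\lambda)+n\lambda r^3/2}{F_n(\lambda)}.$$

As $\lambda\downarrow1$, Proposition 2.1 gives $F_n(\lambda)\sim(n+2)r^2/4$. By Proposition 2.2, the right side tends to $c_n$. ∎

We finish with the two deferred proofs.

*Proof of Proposition 5.1.* Uniqueness and permutation symmetry give the form of $S^\star$. The number $t=t_k$ maximizes

$$\frac\lambda2\big(1+(k-1)t\big)+\frac{k-1}2\ln(1-t)+\frac12\ln\big(1+(k-1)t\big).$$

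For $k\ge2$ it therefore solves $\frac1{1-t}=\lambda+\frac1{1+(k-1)t}$. This forces $t_k>r$, and then $t_k\to r$. Substitution gives $q^\star/k\to F_\infty(\lambda)$.

For every $h\in\mathbb R^n$,

$$\frac{n\lambda}{2k}\Big\|\sum_ix_i\Big\|^2\ge\Big\langle h,\sum_ix_i\Big\rangle-\frac{k\|h\|^2}{2n\lambda}.$$

Hence $Q_n\ge kF_n(\lambda)$. Theorem 1(i) and the continuity of $f_n$ give the matching upper limit.

To bound $\mathcal F(\mu_n)$, realize $g_i=\sqrt t\,z_0+\sqrt{1-t}\,z_i$. The map $g\mapsto g/\|g\|$ is odd, so its Hermite expansion contains only odd degrees. Its total squared norm is $1$, of which $a_n/n$ lies in degree one. Therefore

$$\mathbb E\langle x_i,x_j\rangle\le\frac{a_n}nt+t^3\qquad(i\ne j).$$

The spins are independent given $z_0$, so

$$D(\mu_n\|\sigma^{\otimes k})=k\,\psi_n\Big(\frac1{1-t}\Big)-I(X;z_0).$$

By data processing,

$$I(X;z_0)\le I(g_1,\dots,g_k;z_0)=\frac n2\ln\Big(1+\frac{kt}{1-t}\Big)=o(k).$$

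Inserting these bounds in (1.3) and using $\lambda r=\lambda-1$ proves the last claim. ∎

*Proof of Proposition 5.2.* The first example is Grothendieck's [9], extended to vector spins in [4]. Let $y_1,\dots,y_k$ be independent and uniform on $\mathbb S^{N-1}$, and put $A_{ij}=\langle y_i,y_j\rangle/k^2$. Testing $S_{ij}=\langle y_i,y_j\rangle$ gives $E_\infty\ge\|\frac1k\sum_iy_iy_i^\top\|_F^2\ge1/N$. On the other hand,

$$\sqrt{E_n}=\max_X\Big\|\frac1k\sum_ix_iy_i^\top\Big\|_F=\max_{B\in\mathbb R^{n\times N},\ \|B\|_F=1}\ \frac1k\sum_i\|By_i\|.$$

By the uniform law of large numbers, this tends almost surely to $\max_B\mathbb E\|Bg\|/\sqrt{a_N}$ as $k\to\infty$, where $g$ is standard Gaussian in $\mathbb R^N$. The expectation is a symmetric concave function of the $n$ eigenvalues of $BB^\top$, which sum to one. It is therefore at most $\sqrt{a_n/n}$. Thus $\limsup_k nE_n/E_\infty\le a_nN/a_N$, which tends to $a_n$ as $N\to\infty$.

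For the second example, Alon, Makarychev, Makarychev and Naor [1] construct $k\times k$ matrices with zero diagonal and $E_\infty\ge c(\log k)E_1>0$, for an absolute constant $c>0$. Each row of $X$ lies in $[-1,1]^k$, and a quadratic form with zero diagonal attains its maximum over this cube at a vertex. Hence $E_n\le nE_1$, and it suffices to take $k$ large. ∎

## 6. Discussion

For positive semidefinite interactions, the regularized SDP gives the free energy with relative error at most $2/n$, uniformly in the number of sites and the temperature. The constant $2$ cannot be reduced, whether $k$ or $n$ is sent to infinity first.

Three questions remain open here. First, the examples for $a_n$ and $c_n$ take $k\to\infty$ at fixed $n$, and we have not determined the best constants for a given pair $(n,k)$. Second, for graph Laplacians we found the optimal rounding ratio against $q^\star$, but not the optimal ratio against $Q_1$. Third, our guarantees are in relative entropy, so they do not decide the question in [18] of whether rounded samples accelerate Markov chain sampling.
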